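\documentclass{article}

\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{On the Regret of Thompson Sampling with Langevin Algorithms:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling can be run without conjugate priors by drawing its samples from a warm-started Langevin chain. The main theorem of Mazumdar, Pacchiano, Ma, Bartlett and Jordan (2020) asserts that a constant number of Langevin steps per round gives logarithmic regret, with either exact gradients (ULA) or minibatches of constant size (SGLD). We give a short, elementary proof for ULA, with the same hyperparameters and a stronger bound. The proof compares the chain with a copy started at the posterior mode. It needs no diffusion, no posterior contraction rate and no Wasserstein estimate. The SGLD half of the theorem is false as stated: the regret is linear on a two-armed Gaussian bandit. Subtracting a control variate repairs the algorithm, and the same proof then gives the stronger bound at constant cost per round.
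\end{abstract}

\section{Introduction}

A learner facing a multi-armed bandit must explore uncertain arms while exploiting those that look best. Thompson sampling \citep{Thompson} does so by acting greedily on a draw from the posterior, and it has logarithmic regret in the classical conjugate models \citep{AG12,Kaufmann,AG13}. In other models the draw must be approximated, and a fixed approximation error can make the regret linear \citep{Phan}.

\citet{MPM} addressed this problem for strongly log-concave models. Their algorithm keeps one Markov chain for each arm and advances it by a constant number of steps in every round. The chain is either the unadjusted Langevin algorithm (ULA) or stochastic gradient Langevin dynamics \citep[SGLD;][]{WT}. Their main result, Theorem~4, is a logarithmic regret bound for both.\footnote{All numbered references to that paper are to its arXiv version.} Its proof has three layers. The first is a posterior contraction rate, derived from It\^o's formula and the Burkholder--Davis--Gundy inequality. The second bounds the Wasserstein-$p$ distance from the chain to the posterior for arbitrarily large $p$. The third is a regret analysis conditioned on all warm starts being good. Later work on batched and underdamped variants follows the same route \citep{Karbasi,Zheng}.

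Two other works come closest to the argument given here. \citet{AT} prove concentration of Langevin iterates directly in discrete time, from the contractivity of a gradient step and the rotation invariance of the noise. \citet{Wang} bound the regret of a Langevin-type algorithm through an exponential moment of its estimation error, with no reference to a posterior. They do so by changing the algorithm: an arm's state is updated once per reward, so its value after $n$ rewards does not depend on the learner's decisions. In the algorithm of \citet{MPM} every chain moves in every round, and the time it spends between two rewards depends on its own path. We know of no short analysis of that algorithm.

\paragraph{Contributions}
In Section~\ref{sec:ula} we prove the ULA half of Theorem~4 of \citet{MPM} in full. Each time an arm receives a reward, we start a reference chain at the new posterior mode and drive it with the same noise as the true chain. Its distance from the mode is dominated by the norm of a Gaussian vector. Its distance from the true chain, which carries all dependence on past decisions, decays geometrically along every path. The regret bound then follows by counting three kinds of rounds. The whole proof consists of four short lemmas and cites two textbook facts. It also improves the bound: the $\log T$ term of a suboptimal arm is linear rather than quadratic in the dimension, and no $\log T$ term depends on the priors.

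In Section~\ref{sec:sgld} we show that the SGLD half of the theorem is false. With constant batch size the regret is linear even for Gaussian rewards. The cause is known in the sampling literature: with step size of order $1/n$, SGLD does not concentrate as the number $n$ of observations grows \citep{Nagapetyan,Brosse}. To our knowledge the consequence for this theorem has not been noted. We then show that the bound does hold, at constant cost per round, once a control variate is subtracted from the stochastic gradient.

The results of \citet{MPM} on exact posterior sampling and on Wasserstein convergence are separate statements, which we neither use nor reprove.

\section{Preliminaries}
\label{sec:prelims}

There are $K$ arms. Arm $a$ yields i.i.d.\ real rewards $X_{a,1},X_{a,2},\dots$, independently of the other arms. Their density $p_a(\cdot|\theta_a^*)$ belongs to a known family indexed by $\R^{d_a}$. Their mean is $\bar r_a=\alpha_a^\top\theta_a^*$ for a known vector $\alpha_a$ of norm $A_a$. Arm $1$ is optimal, and $\Delta_a=\bar r_1-\bar r_a>0$ for $a>1$. If $T_a(T)$ is the number of plays of arm $a$ in $T$ rounds, the regret is
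\[
R(T)=\sum_{a>1}\Delta_a\,\E[T_a(T)].
\]
We drop the subscript $a$ when discussing a single arm, and we call a function $L$-smooth if its gradient is $L$-Lipschitz. Every arm satisfies the following conditions, which are Assumptions 1-Uniform, 2 and 3 of \citet{MPM}. Their Assumption~4, a joint Lipschitz condition, is not needed.

\begin{assumption}[Likelihood]\label{as:lik}
For every $x$, the function $\theta\mapsto-\log p(x|\theta)$ is $m$-strongly convex and $L$-smooth.
\end{assumption}

\begin{assumption}[Rewards]\label{as:rew}
The density $p(\cdot|\theta^*)$ is $\nu$-strongly log-concave, and the score $\psi(x)=\nabla_\theta\log p(x|\theta^*)$ is $L$-Lipschitz in $x$.
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
The prior density $\pi$ is such that $-\log\pi$ is convex and $L$-smooth.
\end{assumption}

The condition number is $\kappa=\max\{L/m,L/\nu\}$, and $B=\sup_\theta\pi(\theta)/\pi(\theta^*)$ measures the quality of the prior. Given $n$ rewards and a minibatch $\cS\subseteq\{1,\dots,n\}$, put
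\[
U_{n,\cS}(\theta)=-\frac{n}{|\cS|}\sum_{i\in\cS}\log p(X_i|\theta)-\log\pi(\theta).
\]
This function is $nm$-strongly convex and $(n+1)L$-smooth. We write $U_n$ when $\cS=\{1,\dots,n\}$. The minimizer $\hat\theta_n$ of $U_n$ is the posterior mode.

Algorithm~\ref{alg:ts} is the method of \citet{MPM}. For ULA, $g=\nabla U_n$. For SGLD, $g=\nabla U_{n,\cS}$, with a fresh uniform minibatch of size $\min\{k,n\}$ at each step.

\begin{algorithm}[ht]
\caption{Thompson sampling with a Langevin algorithm}
\label{alg:ts}
\begin{algorithmic}[1]
\STATE Play each arm $a$ once. From its reward compute a point $\vartheta_a$ within $\sqrt{d_a/m_a}$ of the mode $\hat\theta_{a,1}$.
\FOR{$t=K+1,K+2,\dots$}
\FOR{each arm $a$, with $n=T_a(t-1)$}
\STATE Repeat $N_a^{(n)}$ times: $\vartheta_a\leftarrow\vartheta_a-h_a^{(n)}g(\vartheta_a)+\sqrt{2h_a^{(n)}}\,\xi$, with a fresh $\xi\sim\cN(0,I)$.
\STATE Draw $\theta_{a,t}\sim\cN\big(\vartheta_a,(nL_a\gamma_a)^{-1}I\big)$ and form the index $r_{a,t}=\alpha_a^\top\theta_{a,t}$.
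\ENDFOR
\STATE Play the arm with the largest index, breaking ties by label.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Three conventions are made explicit here. Each arm is played once at the start, because the original step size and variance are undefined at $n=0$ and the original analysis begins at $n=1$. The initial point is the one in the proof of Theorem~5 of \citet{MPM}. Each chain resumes from its last iterate, as specified by the input of their Algorithm~2 and in their Appendix~D.1.\footnote{The first line of their Algorithm~2 and some of their lemmas denote the starting point by $\theta_{a,t-1}$. We do not analyze the variant that resumes from the perturbed sample.}

The hyperparameters of \citet{MPM} are $k=32L^2/(m\nu)$ and
\begin{equation}\label{eq:theirs}
h^{(n)}=\frac{nm}{32(n+1)^2L^2},\qquad
N^{(n)}=\frac{640(n+1)^2L^2}{n^2m^2},\qquad
\gamma=\frac{m}{32L\sigma},\qquad
\sigma=16+\frac{4dL^2}{m\nu},
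\end{equation}
with $N^{(n)}$ doubled for SGLD and integer parameters rounded up. Their Theorem~4 asserts that, for a universal constant $C$,
\begin{multline}\label{eq:target}
R(T)\le\sum_{a>1}\bigg[\frac{CA_a^2}{m_a\Delta_a}\big(\log B_a+d_a+d_a^2\kappa_a^2\log T\big)\\
+\sqrt{B_1}\,\frac{CA_1^2}{m_1\Delta_a}\big(1+\log B_1+d_1^2\kappa_1^2+d_1\kappa_1^2\log T\big)+3\Delta_a\bigg].
\end{multline}
Our upper bounds hold for any hyperparameters with
\begin{equation}\label{eq:ours}
0<h^{(n)}\le\frac1{(n+1)L},\qquad
N^{(n)}h^{(n)}nm\ge\log4,\qquad
\gamma=\frac{m}{32L\sigma},\qquad
\sigma\ge16+\frac{4dL^2}{m\nu}.
\end{equation}
This includes \eqref{eq:theirs}, for which $N^{(n)}h^{(n)}nm\ge20$. We measure distances in units of the standard deviation in line~5 of the algorithm, and so define
\[
\tau^2=\frac1{L\gamma}=\frac{32\sigma}{m},\qquad
\|u\|_n=\frac{\sqrt n\,\|u\|}{\tau},\qquad
v=A\tau,\qquad
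\beta=B^{2/\sigma}.
\]
Throughout, $\xi$ is a standard Gaussian vector in $\R^d$, independent of everything else.

We cite two standard facts.
\begin{itemize}
\item[(F1)] If $f$ is $\mu$-strongly convex and $\Lambda$-smooth and $0<h\le1/\Lambda$, then $\theta\mapsto\theta-h\nabla f(\theta)$ is $(1-h\mu)$-Lipschitz. This is Theorem~2.1.5 of \citet{Nesterov} applied to $\frac12\|\theta\|^2-hf(\theta)$.
\item[(F2)] If $X$ has a $\nu$-strongly log-concave density and $f$ is $\Lambda$-Lipschitz, then $\E e^{f(X)}\le e^{\E f(X)+\Lambda^2/(2\nu)}$. See \citet{BL} or \citet[Section~5.1]{Ledoux}.
\end{itemize}

\section{Thompson Sampling with Exact Gradients}
\label{sec:ula}

We first control a chain that starts at the mode and runs on a fixed data set. We then use such chains to bound the regret of Algorithm~\ref{alg:ts}. Assumptions~\ref{as:lik}--\ref{as:prior} and \eqref{eq:ours} are in force throughout this section.

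\subsection{Concentration Results}

The only statistical input is a bound on the posterior mode. It starts from an inequality that \citet{MPM} use for exact sampling, in the proof of their Lemma~15. Both lemmas of this subsection are proved from scratch in Appendix~\ref{app:conc}.

\begin{lemma}[Concentration of the mode]\label{lem:mode}
We have $\sigma\ge4d$, and $\E\exp\big(32\|\hat\theta_n-\theta^*\|_n^2\big)\le\sqrt2\,\beta$ for every $n\ge1$.
\end{lemma}

The rest of the argument uses two properties of ULA. We name them so that Section~\ref{sec:sgld} can reuse the proof.

\begin{definition}\label{def:centered}
A sampler is \emph{centered} if there are points $c_n$, each a function of the first $n$ rewards, with the following properties.
\begin{itemize}
\item[(C1)] With $n$ rewards, and for every minibatch if one is used, the map $\theta\mapsto\theta-h^{(n)}g(\theta)$ is $(1-h^{(n)}nm)$-Lipschitz and fixes $c_n$.
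\item[(C2)] $\E\exp\big(2\|c_n-\theta^*\|_n^2\big)\le\sqrt2\,\beta$ for all $n$, and the initial point is within $\tau$ of $c_1$.
\end{itemize}
\end{definition}

By (F1), Lemma~\ref{lem:mode} and the bound $d/m\le\tau^2$, \emph{ULA is centered, with $c_n=\hat\theta_n$}.

Write $Y\preceq Y'$ if $\Prob(Y>y)\le\Prob(Y'>y)$ for all $y$. The next lemma rests on the same two ingredients as the bounds of \citet{AT}, with stochastic ordering in place of their Lyapunov function.

\begin{lemma}[Gaussian domination]\label{lem:dom}
Run a centered sampler on the first $n$ rewards, starting from $c_n$, and let $\tilde\vartheta$ be its state after a fixed number of steps. Conditionally on the rewards,
\[
\|\tilde\vartheta-\theta^*\|_n\preceq W_n:=\|c_n-\theta^*\|_n+\frac{\|\xi\|}{8\sqrt d}.
\]
Moreover, averaging over the rewards as well, $\E e^{W_n^2}\le2\beta$.
\end{lemma}

\subsection{Regret of Thompson Sampling with ULA}

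\emph{Stage $n$} of an arm consists of the rounds $t>K$ at the start of which it has exactly $n$ rewards. A stage ends when the arm is played. We draw all randomness in advance, extending the usual reward-stack construction \citep{LS}. Besides the rewards, each arm has independent \emph{packets} $\omega_{n,j}$ for $n,j\ge1$. The packet $\omega_{n,j}$ holds the Gaussian vectors, and any minibatch indices, that the arm uses in the $j$th round of stage $n$.

Let $\vartheta_{n,j}$ be the state of the chain after $j$ rounds of stage $n$. Let the \emph{reference chain} $\tilde\vartheta_{n,j}$ use the same rewards and packets, but start from $\tilde\vartheta_{n,0}=c_n$. This is the usual synchronous coupling \citep[see, e.g.,][]{DM}. The reference chain is defined for all $n\ge1$ and $j\ge0$, and it does not depend on which arms are played. Put
\[
w_{n,j}=\|\tilde\vartheta_{n,j}-\theta^*\|_n,\qquad D_n=\|\vartheta_{n,0}-c_n\|_n .
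\]
By (C1) and \eqref{eq:ours}, each round multiplies the distance between the two chains by at most $(1-h^{(n)}nm)^{N^{(n)}}\le1/4$. Hence
\begin{equation}\label{eq:couple}
\|\vartheta_{n,j}-\theta^*\|_n\le w_{n,j}+4^{-j}D_n .
\end{equation}
The index in round $j$ of stage $n$ is $r=\alpha^\top\vartheta_{n,j}+vZ_{n,j}/\sqrt n$. Here the $Z_{n,j}$, which come from line~5, are i.i.d.\ $\cN(0,1)$ and independent of the rewards and the reference chains. Therefore
\begin{equation}\label{eq:index}
\Big|r-\bar r-\frac{v}{\sqrt n}Z_{n,j}\Big|\le\frac{v}{\sqrt n}\big(w_{n,j}+4^{-j}D_n\big).
\end{equation}
Past decisions enter this bound only through $D_n$, and a crude estimate of $D_n$ is enough. The remaining proofs of this section are in Appendix~\ref{app:regret}.

\begin{lemma}[Warm starts]\label{lem:warm}
Let $G$ be the maximum of $1$ and of all $w_{n,j}$ and $|Z_{n,j}|$ with $n,j\le T$. For a centered sampler, $D_n\le4G$ for every stage that begins by round $T$, and $\E G^2\le4\log(7\beta T^2)$.
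\end{lemma}

Fix a suboptimal arm $a$ and put $\epsilon=\Delta_a/3$. Among the rounds $K<t\le T$, let
\begin{itemize}
\item $\mathrm{I}$ count those in which arm $a$ is played and $r_{a,t}>\bar r_a+\epsilon$;
\item $\mathrm{II}$ count those in which the warm-start term of arm $1$ in \eqref{eq:index}, namely $4^{-j}D_nv_1/\sqrt n$, exceeds $\epsilon$;
\item $\mathrm{III}$ count the remaining rounds in which arm $a$ is played.
\end{itemize}
Then $T_a(T)\le1+\mathrm{I}+\mathrm{II}+\mathrm{III}$.

\begin{lemma}[The three counts]\label{lem:counts}
If every arm uses a centered sampler, then
\[
\mathrm{I}\le\frac{9v_a^2G_a^2}{\epsilon^2},\qquad
\mathrm{II}\le\frac{2v_1^2G_1^2}{\epsilon^2},\qquad
\E[\mathrm{III}]\le\frac{24\beta_1v_1^2}{\epsilon^2}.
\]
\end{lemma}

The first two bounds hold along every path. For the third we follow \citet{AG12,AG13} and count the chances that arm $1$ misses between two of its plays. As in \citet{MPM}, the Gaussian perturbation in line~5 supplies the optimism. Successive indices of arm $1$ are now correlated, but the arithmetic--geometric mean inequality bounds the probability of many misses in terms of the law of a single round. Adding the three counts gives the main result.

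\begin{theorem}[Regret with ULA]\label{thm:main}
Under Assumptions~\ref{as:lik}--\ref{as:prior} and \eqref{eq:ours}, Algorithm~\ref{alg:ts} with ULA, or with any other centered sampler, satisfies
\begin{equation}\label{eq:main}
R(T)\le\sum_{a>1}\bigg[\frac{CA_a^2}{m_a\Delta_a}\big(\log B_a+\sigma_a\log T\big)
+\frac{CA_1^2\sigma_1}{m_1\Delta_a}\big(B_1^{2/\sigma_1}+\log T\big)+\Delta_a\bigg]
\end{equation}
for all $T\ge1$, where $C$ is a universal constant. In particular, \eqref{eq:target} holds with the hyperparameters \eqref{eq:theirs}.
\end{theorem}

Under \eqref{eq:theirs} we have $16\le\sigma_a\le20d_a\kappa_a^2$. Compared with \eqref{eq:target}, the term $d_a^2\kappa_a^2\log T$ thus becomes $d_a\kappa_a^2\log T$. The factor $\sqrt{B_1}$ becomes at most $B_1^{1/8}$, and it no longer multiplies $\log T$. Condition \eqref{eq:ours} also allows $h^{(n)}=1/((n+1)L)$ with $N^{(n)}=\lceil3L/m\rceil$, so $O(\kappa)$ steps per round suffice in place of $O(\kappa^2)$.

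\section{Thompson Sampling with Stochastic Gradients}
\label{sec:sgld}

SGLD is not centered. Each minibatch pulls the chain toward its own minimizer, and these minimizers do not approach one another as $n$ grows. We show that this makes \eqref{eq:target} fail, and then modify the gradient so that it holds.

\subsection{A Counterexample for Constant Batch Size}

\begin{proposition}[Linear regret of SGLD]\label{prop:linear}
Consider two arms with $p_a(\cdot|\theta)=\cN(\theta,1)$, priors $\cN(0,1)$ and $\theta_1^*>\theta_2^*$. Run Algorithm~\ref{alg:ts} with SGLD, using any fixed batch size $k$, any $\gamma>0$ and any $N^{(n)}\ge1$. Suppose that $\eta_0/n\le h^{(n)}\le1/(n+1)$ for some constant $\eta_0>0$. Then
\[
\liminf_{T\to\infty}R(T)/T>0 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:sgld}. This instance satisfies all four assumptions of \citet{MPM} with $d=m=L=\nu=1$, and their step size \eqref{eq:theirs} satisfies the hypothesis with $\eta_0=1/128$. So \eqref{eq:target} is false for SGLD.

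The error in the original proof is in its Lemma~5 (Appendix~D.2), which bounds the mean squared error of the stochastic gradient by a quantity of order $n/k$. In the instance above that error is $n$ times the difference between the full sample mean and the minibatch mean. Its mean square is $n^2(1/k-1/n)$ for $n\ge k$. The proof of the lemma treats the terms $\nabla\log p(x_j|\theta)-\nabla\log p(x_i|\theta)$, $i\ne j$, as martingale differences, although they all contain the same $x_j$.

\subsection{Regret of Thompson Sampling with Centered SGLD}

The standard remedy is a control variate at an estimate of the mode \citep{Nagapetyan,Baker,Brosse}. We use the fixed-point form studied by \citet{Brosse},
\begin{equation}\label{eq:cv}
g(\theta)=\nabla U_{n,\cS}(\theta)-\nabla U_{n,\cS}(c_n).
\end{equation}
This is an unbiased gradient for the posterior tilted exponentially to have its mode at $c_n$.

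To keep the cost constant we refresh $c_n$ on a doubling schedule, a device also used by \citet{Karbasi}. Let $y_0$ be the initial point of the chain. For $i\ge1$, obtain $y_i$ from $y_{i-1}$ by $N^{(2^i)}$ steps of gradient descent on $U_{2^i}$ with step size $h^{(2^i)}$. Set
\begin{equation}\label{eq:centers}
c_1=y_0,\qquad c_n=y_i\quad\text{for }2^{i+1}\le n<2^{i+2},\ i\ge0.
\end{equation}

\begin{theorem}[Regret with centered SGLD]\label{thm:sgld}
Under Assumptions~\ref{as:lik}--\ref{as:prior} and \eqref{eq:ours}, the sampler defined by \eqref{eq:cv} and \eqref{eq:centers} is centered for every batch size $k\ge1$. Hence Algorithm~\ref{alg:ts} with this sampler satisfies \eqref{eq:main}, and it satisfies \eqref{eq:target} with the hyperparameters \eqref{eq:theirs}. It can be run with at most $(2k+1)\sup_nN^{(n)}$ single-reward gradient evaluations per arm in each round.
\end{theorem}

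The proof is also in Appendix~\ref{app:sgld}. The regret bound and the horizon-free cost per round claimed by \citet{MPM} are therefore attainable together, with \eqref{eq:cv} in place of the plain stochastic gradient.

\section{Conclusions}

Logarithmic regret for Algorithm~\ref{alg:ts} follows from two properties of the sampler: its steps contract toward a common point, and that point estimates the true parameter at the rate $1/\sqrt n$. Exploration comes from the final Gaussian perturbation, so the distance between the chain and the posterior never has to be estimated. ULA has both properties. SGLD with constant batch size lacks the first and can have linear regret, and a control variate restores it. We leave open whether the optimal arm's $\log T$ term in \eqref{eq:main}, which comes only from the warm starts, can be removed.

\appendix

\section{Concentration Proofs}
\label{app:conc}

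Both proofs use the Gaussian integral
\begin{equation}\label{eq:chi}
\E e^{\|\xi\|^2/(4d)}=\Big(1-\frac1{2d}\Big)^{-d/2}\le\sqrt2,
\end{equation}
where the last step is Bernoulli's inequality.

\begin{proof}[Proof of Lemma~\ref{lem:mode}]
Assumption~\ref{as:lik} gives $p(x|\theta^*+u)\le p(x|\theta^*)\exp(\langle\psi(x),u\rangle-m\|u\|^2/2)$. Integrating over $x$ and applying (F2), we get
\[
1\le\exp\Big(\langle\E\psi(X_1),u\rangle+\tfrac12\big(L^2/\nu-m\big)\|u\|^2\Big)\qquad\text{for all }u\in\R^d.
\]
This forces $\E\psi(X_1)=0$ and $L^2/\nu\ge m$. In particular $\sigma\ge4d$. By (F2) and independence, the sum $H=\sum_{i\le n}\psi(X_i)$ satisfies $\E e^{\langle H,u\rangle}\le e^{nL^2\|u\|^2/(2\nu)}$ for every fixed $u$.

Now let $u=\hat\theta_n-\theta^*$. Convexity of $-\log\pi$ gives $-\langle\nabla\log\pi(\hat\theta_n),u\rangle\ge\log\pi(\theta^*)-\log\pi(\hat\theta_n)\ge-\log B$. Together with Assumption~\ref{as:lik}, this yields
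\[
0=\langle\nabla U_n(\hat\theta_n),u\rangle\ge nm\|u\|^2-\langle H,u\rangle-\log B
\ge\frac{nm}2\|u\|^2-\frac{\|H\|^2}{2nm}-\log B .
\]
With $\lambda=1/(nm\sigma)$, it follows that $32\|u\|_n^2=nm\|u\|^2/\sigma\le\lambda\|H\|^2+\log\beta$. Finally, since $\lambda nL^2/\nu\le1/(4d)$, the bound \eqref{eq:chi} gives
\[
\E e^{\lambda\|H\|^2}=\E e^{\sqrt{2\lambda}\,\langle H,\xi\rangle}\le\E e^{\lambda nL^2\|\xi\|^2/\nu}\le\sqrt2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Condition on the rewards, and put $h=h^{(n)}$, $\eta=hnm\in(0,1)$ and $\rho^2=2/(nm)$. For a fixed vector $z$, rotation invariance shows that $\|z+\sqrt{2h}\,\xi\|^2$ has the law of
\[
\big(\|z\|+\sqrt{2h}\,\xi_1\big)^2+2h\big(\xi_2^2+\dots+\xi_d^2\big).
\]
This law is stochastically increasing in $\|z\|$, because an interval of fixed length loses Gaussian mass as its midpoint moves away from the origin.

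We claim that the displacement $u$ of the chain from $c_n$ satisfies $\|u\|\preceq\rho\|\xi'\|$ after every step, where $\xi'$ is another standard Gaussian vector. Initially $u=0$. By (C1), the next displacement is $z+\sqrt{2h}\,\xi$, where $\|z\|\le(1-\eta)\|u\|$ and $\xi$ is independent of $z$. If the claim holds for $u$, the monotonicity above gives
\[
\|z+\sqrt{2h}\,\xi\|\preceq\|(1-\eta)\rho\,\xi'+\sqrt{2h}\,\xi\|.
\]
The vector on the right is a centered isotropic Gaussian whose coordinates have variance $((1-\eta)^2+\eta)\rho^2\le\rho^2$. This proves the claim.

Since $\sqrt n\,\rho/\tau=1/(4\sqrt\sigma)\le1/(8\sqrt d)$, the triangle inequality gives the stated domination. Lastly, $W_n^2\le2\|c_n-\theta^*\|_n^2+\|\xi\|^2/(32d)$. The two terms are independent, so (C2) and \eqref{eq:chi} give $\E e^{W_n^2}\le2\beta$.
\end{proof}

\section{Regret Proofs}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
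By (C2), $D_1\le1$. For $n\ge2$, stage $n-1$ lasted some number $1\le j\le T$ of rounds, and $\vartheta_{n,0}=\vartheta_{n-1,j}$. Using $\|\cdot\|_n\le\sqrt2\,\|\cdot\|_{n-1}$, then \eqref{eq:couple}, then induction,
\[
D_n\le\sqrt2\,\|\vartheta_{n-1,j}-\theta^*\|_{n-1}+w_{n,0}\le\sqrt2\,(G+D_{n-1}/4)+G\le(2\sqrt2+1)G\le4G .
\]
Lemma~\ref{lem:dom} gives $\E e^{w_{n,j}^2}\le2\beta$, and $\E e^{Z_{n,j}^2/4}=\sqrt2$. Bounding a maximum by a sum,
\[
\E e^{G^2/4}\le e^{1/4}+2\beta\,T(T+1)+\sqrt2\,T^2\le7\beta T^2.
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
\emph{Term $\mathrm{I}$.} By \eqref{eq:index} and Lemma~\ref{lem:warm}, $r_{a,t}-\bar r_a\le3v_aG_a/\sqrt n$ during stage $n$ of arm $a$. A counted round therefore has $n<9v_a^2G_a^2/\epsilon^2$. Each stage contains at most one play of the arm, which gives the bound.

\emph{Term $\mathrm{II}$.} If round $j$ of stage $n$ of arm $1$ is counted, then $n<16^{1-j}v_1^2G_1^2/\epsilon^2$ by Lemma~\ref{lem:warm}. Summing over $j\ge1$, there are at most $\frac{16}{15}v_1^2G_1^2/\epsilon^2$ such pairs $(n,j)$.

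\emph{Term $\mathrm{III}$.} In a counted round every index is at most $r_{a,t}\le\bar r_a+\epsilon=\bar r_1-2\epsilon$. If $v_1=0$ then $r_{1,t}=\bar r_1$, so there is no such round. Assume $v_1>0$. Fix $n\ge1$, put $s=\epsilon\sqrt n/v_1$, and let $F_n$ be the number of counted rounds in stage $n$ of arm $1$. Below, $D_n$, $W_n$, $w_{n,j}$ and $Z_{n,j}$ all refer to arm $1$.

Let $\cG$ be generated by all rewards and all packets except the stage-$n$ packets of arm $1$. The run before stage $n$ is $\cG$-measurable, including whether that stage begins and the value of $D_n$. If it never begins, $F_n=0$. Otherwise consider the fictitious continuation in which arm $1$ is deleted as stage $n$ begins. Call $j\ge1$ an \emph{opening} if $4^{-j}D_nv_1/\sqrt n\le\epsilon$ and all indices in round $j$ of the continuation are at most $\bar r_1-2\epsilon$. The openings $j_1<j_2<\cdots$ are $\cG$-measurable.

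While stage $n$ lasts, the other arms behave exactly as in the continuation. So every round counted by $F_n$ is an opening. At an opening $j$ within the stage, \eqref{eq:index} shows that the index of arm $1$ is at least $\bar r_1-\epsilon+v_1(Z_{n,j}-w_{n,j})/\sqrt n$. Hence arm $1$ is played, and the stage ends, unless
\begin{equation}\label{eq:miss}
Z_{n,j}\le w_{n,j}-s .
\end{equation}
Thus $F_n\ge i$ requires that there be at least $i$ openings and that \eqref{eq:miss} hold at $j_1,\dots,j_i$.

Given $\cG$, the stage-$n$ packets keep their original law. In particular the $Z_{n,j}$ are i.i.d.\ standard normal and independent of the sequence $(w_{n,j})_j$. Let $\Phi$ be their distribution function. On the event that there are at least $i$ openings, the arithmetic--geometric mean inequality and Lemma~\ref{lem:dom} give
\[
\Prob(F_n\ge i\mid\cG)
\le\E\Big[\prod_{l=1}^i\Phi(w_{n,j_l}-s)\Bigm|\cG\Big]
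\le\frac1i\sum_{l=1}^i\E\big[\Phi(w_{n,j_l}-s)^i\bigm|\cG\big]
\le\E\big[\Phi(W_n-s)^i\bigm|\cG\big].
\]
Off that event the left side is zero. Summing the geometric series over $i\ge1$ gives
\[
\E F_n\le\E\,\frac{\Phi(W_n-s)}{\Phi(s-W_n)}.
\]

We claim that $\Phi(w-s)/\Phi(s-w)\le3e^{w^2-s^2/4}$ for all $w\ge0$. If $w\le s$, the ratio is at most $2e^{-(s-w)^2/2}$, and $(s-w)^2\ge s^2/2-w^2$. If $y=w-s>0$, then $y^2\le w^2-s^2$ and
\[
\Phi(-y)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(y+x)^2/2}\,dx\ge\frac{e^{-y^2}}{\sqrt{2\pi}}\int_0^\infty e^{-x^2}\,dx\ge\frac{e^{-y^2}}3 .
\]
This proves the claim. By Lemma~\ref{lem:dom} we get $\E F_n\le6\beta_1\exp(-n\epsilon^2/(4v_1^2))$. The sum of these bounds over $n\ge1$ is at most $24\beta_1v_1^2/\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $T=1$ the regret is at most $\sum_{a>1}\Delta_a$, so let $T\ge2$. Lemmas~\ref{lem:warm} and~\ref{lem:counts} give
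\[
\E[T_a(T)]\le1+\frac9{\Delta_a^2}\Big(36v_a^2\log(7\beta_aT^2)+8v_1^2\log(7\beta_1T^2)+24\beta_1v_1^2\Big).
\]
Substitute $v^2=32A^2\sigma/m$, and use $\log(7T^2)\le5\log T$, $\sigma_a\log\beta_a=2\log B_a$ and $\log\beta_1\le\beta_1$. Multiplying by $\Delta_a$ and summing over $a>1$ gives \eqref{eq:main}. Under \eqref{eq:theirs} we have $\sigma_a\le20d_a\kappa_a^2$ for every arm and $1\le B_1^{2/\sigma_1}\le\sqrt{B_1}$, so \eqref{eq:main} implies \eqref{eq:target}.
\end{proof}

\section{Proofs for Stochastic Gradients}
\label{app:sgld}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Condition on both infinite reward sequences. Until the last sentence of the proof, all probabilities are conditional and all constants may depend on these sequences. By the strong law of large numbers we may assume two things. First, $M=\sup_{a,n}\frac1n\sum_{i\le n}|X_{a,i}|$ is finite. Second, for every $x$ the fraction of $X_{1,1},\dots,X_{1,n}$ lying below $x$ has a positive limit.

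With $h=h^{(n)}$ and $\bar X_{\cS}$ the minibatch mean, one SGLD step is
\[
\vartheta'=\big(1-(n+1)h\big)\vartheta+nh\,\bar X_{\cS}+\sqrt{2h}\,\xi .
\]
Given the past, $|\vartheta'|$ therefore has mean at most $(1-\eta_0)|\vartheta|+M+1$. Iterating, a whole round started at $\vartheta$ ends at a point of mean absolute value at most $(1-\eta_0)|\vartheta|+(M+1)/\eta_0$. It follows that $\sup_t\E|r_{a,t}|<\infty$ for both arms.

For $t\ge3$, let $n=T_1(t-1)$ and let $\cS$ be the last minibatch that arm $1$ uses in round $t$. Define $Y_t$ by
\[
r_{1,t}-r_{2,t}=Y_t+nh^{(n)}\bar X_{\cS}.
\]
By the form of the step, $Y_t$ does not involve $\cS$, so $\cS$ is still uniform given $(n,Y_t)$. Also $\sup_t\E|Y_t|<\infty$, so there is $y>0$ with $\Prob(Y_t\le y)\ge1/2$ for all $t$.

There are $n_0\ge k$ and $q\in(0,1]$ such that, for every $n\ge n_0$, a uniform minibatch of arm $1$ lies entirely below $-y/\eta_0$ with probability at least $q$. When this happens and $Y_t\le y$, we have $r_{1,t}<r_{2,t}$. Hence
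\[
\Prob(\text{arm $2$ is played in round }t)\ge q\Big(\tfrac12-\Prob\big(T_1(t-1)<n_0\big)\Big).
\]
At most $n_0+T_2(T)$ rounds $t\le T$ have $T_1(t-1)<n_0$. Summing over $t$ therefore gives
\[
\E[T_2(T)]\ge q\Big(\frac{T-2}2-n_0-\E[T_2(T)]\Big),
\]
so $\liminf_T\E[T_2(T)]/T\ge q/4>0$. This holds for almost every pair of reward sequences, and Fatou's lemma removes the conditioning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgld}]
Property (C1) follows from $g(c_n)=0$ and from (F1) applied to $U_{n,\cS}$.

For (C2), note that $c_1$ is the initial point and that $c_n$ depends only on the first $n$ rewards. Put $\delta_i=\|y_i-\theta^*\|_{2^i}$ and $b_i=\|\hat\theta_{2^i}-\theta^*\|_{2^i}$. We show by induction that $\E e^{8\delta_i^2}\le\sqrt2\,\beta$.

Since $\|y_0-\hat\theta_1\|^2/\tau^2\le d/(32\sigma)\le1/128$, we have $8\delta_0^2\le16b_0^2+1/8$. Lemma~\ref{lem:mode} and Jensen's inequality then give $\E e^{8\delta_0^2}\le e^{1/8}(\sqrt2\,\beta)^{1/2}\le\sqrt2\,\beta$.

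For $i\ge1$, (F1) and \eqref{eq:ours} give $\|y_i-\hat\theta_{2^i}\|\le\frac14\|y_{i-1}-\hat\theta_{2^i}\|$. With $\lambda=\sqrt2/4$, it follows that
\[
\delta_i\le\lambda\delta_{i-1}+\tfrac54b_i\le\lambda\delta_{i-1}+(1-\lambda)\,2b_i .
\]
The function $x\mapsto e^{8x^2}$ is convex and increasing on $[0,\infty)$. By the induction hypothesis and Lemma~\ref{lem:mode},
\[
\E e^{8\delta_i^2}\le\lambda\,\E e^{8\delta_{i-1}^2}+(1-\lambda)\,\E e^{32b_i^2}\le\sqrt2\,\beta .
\]
Whenever \eqref{eq:centers} sets $c_n=y_i$ we have $n<4\cdot2^i$, so $2\|c_n-\theta^*\|_n^2\le8\delta_i^2$. This proves (C2), and Theorem~\ref{thm:main} applies.

It remains to bound the cost. Let $N=\sup_nN^{(n)}$. The Langevin steps of one round use at most $2kN$ single-reward gradients. For $i\ge1$, computing $y_i$ takes at most $2^iN$ more. That computation can begin once the arm has $2^i$ rewards, and its result is first needed when the arm has $2^{i+1}$. Spreading it over the $2^i$ plays in between adds at most $N$ evaluations per round.
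\end{proof}

\end{document}
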